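# Maximum Target Coverage with Limited Mobility in the Plane: APX-Hardness, and an Approximation Scheme with (1+ε) Movement Slack

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Maximum Target Coverage with Limited Mobility problem, sensors with a common sensing radius lie in the plane, each may travel at most a prescribed distance, and the number of covered targets is to be maximized. Liang, Shen and Chen proved the problem NP-hard, gave a $(1-1/e)$-approximation, and asked for a better ratio. We settle whether the ratio can be brought arbitrarily close to 1. First, there is a constant $\varepsilon_0>0$ for which $(1-\varepsilon_0)$-approximation is NP-hard, even when all sensors share one distance limit, polynomially larger than the sensing radius. Second, for every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm covers at least $1-\varepsilon$ times the optimum if each sensor may exceed its own limit by a factor $1+\varepsilon$. Here the limits are arbitrary and the sensing radius is not enlarged. Unless P = NP, neither relaxation in the second result can be removed.

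**Keywords:** approximation scheme; hardness of approximation; mobile sensors; target coverage; wireless sensor network

## 1. Introduction

A wireless sensor network is useful only if its sensors observe the right places. Depending on the application, these places form an area, a barrier, or a finite set of targets. Sensors are often scattered without precise control and must then relocate. Motion drains a battery quickly, so each sensor can travel only a limited distance.

Liang, Shen and Chen [1] formalized this task as the Maximum Target Coverage with Limited Mobility (MTCLM) problem. They proved it NP-hard, obtained the ratio $1-1/e$ by rounding a linear program, and asked for a better ratio. Their analysis does not use the geometry of the plane. Maximum coverage by equal disks without distance limits has a polynomial-time approximation scheme (PTAS), so one might expect a PTAS for MTCLM too.

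In this paper we show that there is none unless P = NP, and that the obstacle is the exactness of the distance limits. Any fixed relative slack in the limits restores a PTAS.

Our contributions are as follows:

1. We prove that MTCLM is APX-hard, in the sense that approximating it within some constant factor is NP-hard. This holds even for identical sensors (Theorem 1).
2. We give a polynomial-time algorithm that covers $(1-\varepsilon)\,OPT$ targets and moves each sensor at most $1+\varepsilon$ times its limit (Theorem 2). It assumes nothing about the density of the network or the sizes of the limits.
3. For the algorithm we prove a structural result about sensors with small limits. Targets that many of them can almost reach are covered at little cost. The other targets induce graphs of bounded treewidth once a small fraction is discarded (Lemmas 4 and 6).

Section 2 reviews related works. Section 3 states the problem and proves its hardness. Section 4 presents the algorithm, and Section 5 discusses what remains open.

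## 2. Related Works

Liao et al. [2] studied the minimum total movement needed to cover all targets. Chen et al. [3] gave a PTAS for the case in which sensors leave from base stations with unlimited supply, and Wongwattanakij et al. [4] improved it. With unlimited supply, distant targets do not compete for the same sensor. That competition is the main difficulty in MTCLM. Jin et al. [5] considered weighted targets under distance limitations. As far as we know, $1-1/e$ is the best published ratio for MTCLM and NP-hardness is the only published lower bound [1].

For general maximum coverage, $1-1/e$ is optimal [6]. In the plane there are approximation schemes for freely placed unit disks [7] and for choosing a given number of disks from a list [8]. Bhore et al. [9] recently beat $1-1/e$ for many geometric families under a cardinality or budget constraint. They also proved APX-hardness for shapes such as fat rectangles. None of these results confines each disk to its own region.

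Our hardness proof uses Dinur's gap amplification [10] and the monotone expanders of Bourgain and Yehudayoff [11]. Dvir and Wigderson [12] observed that replacement products preserve monotonicity; see also Reference [13]. We borrow the use of routing networks to structure a constraint graph [14], expander replacement [15], and the long code [16]. Our algorithm uses grid shifting [17], dynamic programming on a shifted quadtree [18], and Chan's deterministic shifts [19].

## 3. Preliminary and Problem Statement

### 3.1. Network Model and Problem Definition

There are $N$ targets and $M$ sensors in the plane. Sensor $i$ starts at $s_i$ and has distance limit $d_i\ge0$. All data are rational, and we scale the common sensing radius to 1. A *deployment* gives each sensor a position $p_i$. It covers target $t$ if $|t-p_i|\le1$ for some $i$. It is *feasible* if $|p_i-s_i|\le d_i$ for all $i$, and *$\varepsilon$-feasible* if $|p_i-s_i|\le(1+\varepsilon)d_i$ for all $i$.

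**Definition 1** (MTCLM [1]). *Find a feasible deployment that covers the maximum number of targets.*

**Table 1.** Notations.

| Symbol | Definition |
|---|---|
| $N$, $M$ | the numbers of targets and sensors |
| $s_i$, $d_i$ | the initial position and distance limit of sensor $i$ |
| $D(p,\rho)$ | the closed disk with centre $p$ and radius $\rho$ |
| $OPT$ | the optimum over feasible deployments, with no slack |

A sensor confined to a disk needs only $O(N^2)$ *candidate positions*. These are the centres and the pairwise boundary intersections of that disk and the unit disks around the targets.

### 3.2. Hardness of the Problem

We reduce from a satisfiability problem with an ordered structure.

**Definition 2.** *A CNF formula is $k$-monotone if:*

- *every clause has at most three literals, and every variable occurs twice positively and once negatively;*
- *it comes with an order on the variables, an order on the clauses, and a colouring of the occurrences by $1,\dots,k$;*
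- *two occurrences of the same colour have different variables and different clauses, and the one with the earlier variable has the earlier clause.*

**Lemma 1.** *There are constants $k$ and $\gamma_0>0$ such that it is NP-hard to distinguish satisfiable $k$-monotone formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.*

We prove Lemma 1 in Section 3.3. In the reduction, targets form small clusters along a top row and a bottom row. Each sensor is meant to serve either one top cluster or one bottom cluster. Near the rows its reach is bounded by approximate parabolas, which we design first.

Let $n$ bound the numbers of variables and clauses. Put $\alpha=1/(24k)$, and let $\beta\in(0,\alpha/3)$ be a small rational depending only on $k$. Assign abscissas as follows:

- variable number $a$ gets the top abscissa $\beta a/n$;
- clause number $b$ gets the top abscissa $\alpha+\beta b/n$;
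- an occurrence of colour $j$ of variable $a$ gets the bottom abscissa $j+\beta a/n$.

An occurrence of colour $j$ has a *variable sensor* of rank $2j$ and a *clause sensor* of rank $2j-1$. For such a sensor $e$, let $u_e$ be the abscissa of the variable or the clause, respectively. Let $v_e$ be the abscissa of the occurrence, and put $z_e=u_e+v_e$. By Definition 2, the sensors of one rank can be listed so that $u_e$ and $v_e$ both increase in steps of at least $\beta/n$.

Set $h_e=j/4$ for the first sensor of rank $2j$, and $h_e=j/4-\alpha^2/4$ for the first sensor of rank $2j-1$. If $f$ follows $e$ within a rank, set
$$h_f=h_e-(z_f-z_e)(u_e+u_f)/2 .$$
Finally, put $x_e=z_e/2$, $y_e=h_e+x_e^2$, and
$$P_e(u)=y_e-(u-x_e)^2,\qquad Q_e(v)=-y_e-(v-x_e)^2 .$$

**Lemma 2.** *Let $\mu=(\beta/n)^2$. If $f\ne e$ and $\operatorname{rank}f\le\operatorname{rank}e$, then $P_e(u_e)-P_f(u_e)\ge\mu$ and $Q_e(v_e)-Q_f(v_e)\ge\mu$.*

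**Proof.** Put $\Delta=z_f-z_e$ and $g=h_e-h_f-\Delta u_e$. Expanding shows that the two differences are $g$ and $\Delta^2/2-g$.

Suppose the ranks are equal. Interpolate $u$ and $v$ along the rank as increasing piecewise linear functions of $z=u+v$. Then
$$g=\int_{z_e}^{z_f}(u(z)-u_e)\,dz,\qquad \Delta^2/2-g=\int_{z_e}^{z_f}(v(z)-v_e)\,dz .$$
Each linear piece contributes a nonnegative amount. The piece next to $z_e$ contributes at least $\mu$.

Suppose the ranks differ, and first put $\beta=0$ in all formulas. If the colours agree, then $u_e=0$, $\Delta=\alpha$, and both differences equal $\alpha^2/4$. If the colours differ by $\ell\ge1$, then $|g-\ell/4|\le2k\alpha$ and $\Delta^2/2\ge\ell^2/2-k\alpha$. Both differences are then at least $1/4-3k\alpha=1/8$.

Restoring $\beta$ changes each $u,v,z,h$ by at most $2\beta$, and hence each difference by $O(k\beta)$. For small $\beta$, both remain at least $\alpha^2/8\ge\mu$. $\square$

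**Theorem 1.** *There is a constant $\varepsilon_0>0$ such that approximating MTCLM within $1-\varepsilon_0$ is NP-hard, even when all $d_i$ are equal.*

**Proof.** *Sensors.* Choose a rational constant $c\in(0,0.01]$ such that $c|P_e(u_e)|$ and $c|Q_e(v_e)|$ are at most $0.01$ for all $e$. Put $\nu=c\mu/10<10^{-6}$. For a large integer $W$, let $R=W^2/(2c)$. Sensor $e$ starts at $(Wx_e,cy_e)$, and every sensor has limit $R-1$.

Each abscissa carries one cluster. Local coordinates $(\xi,\zeta)$ denote the point $(Wu+\xi,R+\zeta)$ at a top abscissa $u$, and $(Wv+\xi,-R-\zeta)$ at a bottom abscissa $v$. For $|\xi|,|\zeta|\le3$, expanding the square root shows that the distances from these points to the start of $e$ are, respectively,
$$R+\zeta-cP_e(u)+O(1/W)\quad\text{and}\quad R+\zeta-cQ_e(v)+O(1/W).\tag{1}$$
Take $W=O(n^2)$ so large that the errors are below $\nu$ and $W\beta/n\ge10$. No position then covers targets of two clusters.

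*Targets.* Sensor $e$ is *attached* to the clusters at $u_e$ and $v_e$. The at most three sensors attached to a cluster receive distinct offsets $o\in\{-0.9,0,0.9\}$. In a variable cluster, offset 0 goes to the negative occurrence.

Write $H=cP_e(u_e)$ at the top and $H=cQ_e(v_e)$ at the bottom. In each of its two clusters, $e$ has an *anchor* of $5^{\operatorname{rank}e}$ targets at $(o,H-2\nu)$. These copies may be moved apart by less than $\nu/2$ without affecting the argument.

We also add single *light* targets. Each clause cluster and each bottom cluster has one at $(0,-1)$. A variable cluster has one at $(o/2,-1)$ for each positive occurrence, where $o$ is its offset. Let $\Lambda$ be the number of light targets, and put $A=\sum_e5^{\operatorname{rank}e}$.

*What one sensor covers.* Call a sensor *seated* if it covers a target of one of its own anchors. By (1), the position $(o,H-1-\nu)$ is feasible and covers the whole anchor.

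Conversely, by (1), a feasible seated position has $\zeta\le H-1+\nu$. It is within distance 1 of the anchor, so it lies within $0.02$ of $(o,-1)$. It therefore covers no other anchor. It covers all light targets of its cluster, except that in a variable cluster a positive occurrence covers only its own light target.

By (1) and Lemma 2, no sensor can cover the anchor of another sensor of equal or higher rank. An unseated sensor of rank $\rho$ thus covers at most $3\cdot5^{\rho-1}+2\le5^\rho$ targets. Hence every feasible deployment covers at most
$$A+\#\{\text{light targets covered by seated sensors}\}\tag{2}$$
targets.

*Satisfiable formulas.* Fix a satisfying assignment. For a true occurrence, seat its clause sensor at the top and its variable sensor at the bottom. For a false occurrence, do the reverse. All light targets are covered, so $OPT=A+\Lambda$.

*Unsatisfiable formulas.* Take any feasible deployment. Make a variable true exactly when the variable sensor of its negative occurrence is seated at the top. Associate with each clause its own light target, the bottom light targets of its occurrences, and the variable-cluster light targets of its positive occurrences. These sets are disjoint for different clauses.

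Suppose seated sensors cover the whole set of a clause. Then one of its occurrences has its clause sensor seated at the top, and so has its variable sensor seated at the bottom. If this occurrence is negative, its variable is false. If it is positive, its variable-cluster target must be covered by the sensor of the negative occurrence, so its variable is true. In both cases the clause is satisfied.

Suppose every assignment violates at least $\gamma_0m$ of the $m$ clauses. Then (2) gives $OPT\le A+\Lambda-\gamma_0m$. Since $k$ is constant, $A+\Lambda=O(m)$, and the theorem follows from Lemma 1. $\square$

### 3.3. Hardness of Monotone Formulas

We prove Lemma 1 by running gap amplification within a class of permutations that can afterwards be made increasing. Letters introduced here are local to this subsection.

Let $G=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_m}$. A permutation $\pi$ of $G$ is *triangular* if
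$$\pi(x)_i=x_i+a_i(x_1,\dots,x_{i-1})\quad\text{for all }i.$$
Triangular permutations form a group containing the translations. If $\tau$ is triangular on $J$ and each $\pi_j$ is triangular on $G$, then $(j,x)\mapsto(\tau j,\pi_jx)$ is triangular on $J\times G$.

A *system* on $G$ over an alphabet $\Sigma$ is a list of tests. Test $j$ has triangular permutations $\pi_{j,1},\dots,\pi_{j,s}$ and a predicate $C_{j,x}\subseteq\Sigma^s$ for each $x\in G$. It rejects $f:G\to\Sigma$ at $x$ if $(f(\pi_{j,1}x),\dots,f(\pi_{j,s}x))\notin C_{j,x}$. The *gap* is the least possible rejection probability for uniform $(j,x)$. A system is *Boolean* if $\Sigma=\{0,1\}$ and $s=4$; tests with fewer queries are padded. We give several families of tests equal probability by repeating tests.

A list of permutations $\tau$ is *expanding* if
$$\Pr_{v,\tau}[g(v)\ne g(\tau v)]=\Omega\big(\Pr_{v,v'}[g(v)\ne g(v')]\big)$$
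for all Boolean functions $g$, with an absolute constant. We use five published results. Their constructions take polynomial time.

**(a)** [6] For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable 3CNF formulas, with five occurrences of each variable, from those in which a $\gamma$ fraction of the clauses is always violated.

**(b)** [20] There is a sequence of constant-degree expanders in which each graph is a 2-lift of the previous one.

Label the first graph by $\mathbb Z_{n_0}$. After $b$ lifts, its edge $aa'$ becomes the edges from $(a,y)$ to $(a',\tau y)$, with $\tau$ triangular on $\mathbb Z_2^b$. These edges belong to the triangular permutation $(a'',y)\mapsto(a''+a'-a,\tau y)$. So $\mathbb Z_{n_0}\times\mathbb Z_2^b$ has an expanding list of $O(1)$ triangular permutations.

**(c)** [21] Every finite group $G$ has an expanding list of $O(\log|G|)$ translations.

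**(d)** [10] Fix an alphabet, a degree and a spectral gap. For each fixed even $t$, a regular constraint graph with these parameters and a loop at each vertex has a *$t$-th power*. It has the same vertices, one binary constraint for each $t$-step walk, and a constant alphabet. Powering preserves satisfiability and turns gap $g$ into gap $\Omega(\sqrt t\min(g,1/t))$, with a constant independent of $t$.

**(e)** [11] For all large $L$ there are $O(1)$ increasing partial maps on $\{1,\dots,L\}$ such that the images of every set $U$ with $|U|\le L/2$ together contain $(1+\Omega(1))|U|$ points.

**Proof of Lemma 1.** Each step preserves satisfiability through its intended assignment, so we check only the gap and the size.

*Step 1: a Boolean system with gap $1/\mathrm{polylog}\,n$.* Take a formula from (a) with $n$ occurrences. Put them at distinct points of $G_0=\mathbb Z_p^{m_0}$, where $p=\lceil\log n\rceil$ and $n\le|G_0|\le pn$. Let $\sigma_1$ cycle the occurrences of each variable, let $\sigma_2$ cycle those of each clause, and put $\sigma_3=\sigma_2^2$.

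At each occurrence $x$, require that $f(x)=f(\sigma_1x)$ and that $f(x),f(\sigma_2x),f(\sigma_3x)$ satisfy the clause. In the negative case, every $f$ violates $\Omega(n)$ of these requirements.

Write $\sigma_s=\rho_{s,1}\cdots\rho_{s,2m_0-1}$, where each factor changes only one coordinate. This is Beneš routing. By König's edge-colouring theorem, any permutation is a product of three, of which the outer two change only the first coordinate and the middle one preserves it. One then recurses on the middle factor.

Introduce tables $f_{s,\ell}$ with $f_{s,0}=f$, and require $f_{s,\ell}(x)=f_{s,\ell-1}(\rho_{s,\ell}x)$. In the original requirements, read $f_{s,2m_0-1}(x)$ in place of $f(\sigma_sx)$. For each $s$ the routing paths are disjoint, so $\Omega(n)$ requirements are still violated.

Store all tables on $\mathbb Z_{6m_0}\times G_0$. The requirements form $O(m_0p)$ tests made of translations, with trivial predicates where no requirement applies. The gap is $1/\mathrm{polylog}\,n$.

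*Step 2: constant degree and expansion.* Take a Boolean system on $G$ with $D$ tests. Choose a group $J$ from (b), of size $O(D+\log|G|)$, at least as large as both the list of tests and the list in (c). Assign a test and a translation $c_j$ from (c) to each $j\in J$, as evenly as possible. Fix $j_0\ne0$ in $J$.

Each point $(j,x)\in J\times G$ holds five bits. The bit $b_0$ is intended to be $f(x)$, and $b_s$ to be $f(\pi_{j,s}x)$. Join $(j,x)$ to:

- $(\tau j,x)$ for each $\tau$ from (b), requiring equal bits $b_0$;
- $(j+j_0,\pi_{j,s}x)$ for $s=1,\dots,4$, requiring that $(b_1,\dots,b_4)\in C_{j,x}$ and that $b_s$ equal the bit $b_0$ at the other end;
- $(j,x+c_j)$, with no requirement.

Add trivial loops making up half the degree. All these maps are triangular, and the degree is an absolute constant.

Suppose an assignment violates a fraction $\rho$ of the edges. Let $f(x)$ be the majority of $b_0(\cdot,x)$. By (b), $b_0(j,x)\ne f(x)$ with probability $O(\rho)$. The second family then shows that the old system rejects $f$ with probability $O(\rho)$.

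Likewise, suppose a Boolean function on $J\times G$ changes along a fraction $\rho$ of the edges. It is $O(\rho)$-close to its majority over $J$. By the third family and (c), that majority is $O(\rho)$-close to a constant. Cheeger's inequality gives an absolute spectral gap.

*Step 3: powering.* Apply (d). A walk is a starting point together with a word in the permutations and their inverses. The result is therefore a system on $G'=J\times G$ over a constant alphabet $\Sigma$. It has a constant number $D'$ of tests, and test $j$ queries $x$ and $\pi_jx$.

*Step 4: return to a Boolean system.* Let $Y=\mathbb F_2^{\Sigma\times\Sigma}$. An assignment on $\mathbb Z_{D'}\times G'\times Y$ consists of tables $F_{j,x}:Y\to\mathbb F_2$. The intended table is $F_{j,x}(y)=y(f(x),f(\pi_jx))$.

Write $\partial_uF(y)=F(y+u)+F(y)$. The tests are indexed by $u,v\in Y$, $h\in\mathbb F_2^\Sigma$, $c\in\mathbb Z_{D'}$ and $e\in\{1,2\}$. At $(j,x,y)$ they check:

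1. $\partial_u\partial_vF_{j,x}(y)=0$;
2. $\partial_uF_{j,x}(y)\cdot\partial_vF_{j,x}(y)=\partial_{uv}F_{j,x}(y)$, where $uv$ is the pointwise product;
3. $\partial_\chi F_{j,x}(y)=1$, where $\chi$ is the indicator of $C_{j,x}$;
4. $\partial_{h\circ\mathrm{pr}_e}F_{j,x}(y)=\partial_{h\circ\mathrm{pr}_1}F_{j+c,x_e}(y)$, where $x_1=x$, $x_2=\pi_jx$, and $\mathrm{pr}_e$ is a coordinate projection of $\Sigma\times\Sigma$.

Each test makes at most four queries, all through triangular permutations.

Let $\rho$ be the rejection probability of an assignment. Let $\rho_{j,x}$ be the sum of the rejection probabilities of checks 1–3 on $F=F_{j,x}$, and suppose $\rho_{j,x}<1/50$.

Check 1 rejects with probability $(1-\sum\hat F^4)/2\ge(1-\max\hat F^2)/2$, where $\hat F$ ranges over the Fourier coefficients of $(-1)^F$. This is at least the distance from $F$ to the nearest affine function. If $\ell$ is the linear part of that function, then for each $u$ we have $\partial_uF(y)=\ell(u)$ except with probability $2\rho_{j,x}$.

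By check 2, $\ell(u)\ell(v)=\ell(uv)$ fails with probability at most $7\rho_{j,x}<1/4$. Distinct bilinear forms differ on at least a quarter of all pairs, so the identity always holds. Thus $\ell$ is zero or evaluation at one point. By check 3, it is evaluation at some $a_{j,x}\in C_{j,x}$.

For the other pairs $(j,x)$, which form an $O(\rho)$ fraction, choose $a_{j,x}$ arbitrarily. A random $h$ separates two distinct symbols with probability $1/2$. Check 4 therefore gives
$$\Pr[\mathrm{pr}_e\,a_{j,x}\ne\mathrm{pr}_1\,a_{j',x_e}]=O(\rho),$$
where $j'=j+c$ is uniform and independent of $(j,x,e)$. Fix the best $j'$ and put $f(x)=\mathrm{pr}_1\,a_{j',x}$. The powered system rejects $f$ with probability $O(\rho)$.

The constants in Steps 2 and 4 do not depend on $t$. For a large fixed $t$, Steps 2–4 therefore turn gap $g$ into gap at least $\min(2g,\gamma_1)$, where $\gamma_1>0$ is constant.

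Repeat these steps $O(\log\log n)$ times. Each round multiplies the size of the group by $\mathrm{polylog}\,n$ and adds $O(\log\log n)$ factors. We obtain a Boolean system of gap at least $\gamma_1$ on a group $G=\prod_{i\le m}\mathbb Z_{q_i}$ of polynomial size, with $m=O(\log n/\log\log n)$. In particular, $m^m=n^{O(1)}$.

*Step 5: increasing maps.* Let $B=\lceil128m^2/\gamma_1\rceil$ and $\tilde G=\prod\mathbb Z_{Bq_i}$, which has polynomial size. Write $\bar x\in G$ for the reduction of $x\in\tilde G$, and write $qz=(q_iz_i)_i$. Lift each triangular $\pi$ by
$$\tilde\pi(x)_i=x_i+a_i(\bar x_1,\dots,\bar x_{i-1}),\qquad 0\le a_i<q_i .$$
With probability $1/2$, run a lifted test with predicate $C_{j,\bar x}$. Otherwise choose $z\in Z=\{0,\dots,2m-1\}^m$ and check that $F(x)=F(x+qz)$. The intended assignment is $F(x)=f(\bar x)$.

To bound the gap, take any $F$. Within one fibre of the reduction, let $\rho(z)=\Pr_x[F(x)\ne F(x+qz)]$. Then $\rho(z)\le\rho(z')+\rho(z'+z)$. For $z\in\{0,1\}^m$, at least half of all $z'\in Z$ have $z'+z\in Z$. Hence
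$$\rho(z)\le4\,\mathbb E_{z'\in Z}\,\rho(z').\tag{3}$$

Choose $w\in\tilde G$ uniformly. Let $R_w(\bar x)$ be the representative of $\bar x$ in $w+\prod\{0,\dots,q_i-1\}$, and put $f=F\circ R_w$. Given $\bar w$, each representative is uniform in its fibre. Moreover,
$$\tilde\pi R_w(\bar x)=R_w(\pi\bar x)+qz,$$
where $z\in\{0,1\}^m$ depends only on $\pi$, $\bar x$ and $\bar w$. Applying (3) to the four queries shows that the expected rejection probability of $f$ is at most 32 times that of $F$. The new gap is at least $\gamma_1/32$.

Identify $\tilde G$ with an integer box, ordered lexicographically. Call $x$ *inner* if $x_i<(B-2m)q_i$ for all $i$. At most a $2m^2/B\le\gamma_1/64$ fraction of the points are not inner. We drop their constraints, leaving a constant gap.

No coordinate of an inner point wraps around. If two inner points first differ in coordinate $i$, their first $i$ coordinates receive the same increments. So all permutations of the system are increasing on inner points.

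*Step 6: the formula.* Number the tests $1,\dots,L$. Order the *sites* $(j,x)$ lexicographically, and give each a Boolean variable. Site $(j,x)$ owns the following constraints:

- its variable equals that of $(\psi j,x)$, for each map $\psi$ from (e) defined at $j$;
- if $x$ is inner, the variables at the four sites $(j,\pi_{j,s}x)$ pass test $j$ at $x$.

Taking majorities over $j$ as in Step 2 shows that the gap remains constant. Every constraint reads the images of its owner under a fixed family of $O(1)$ increasing partial maps on sites, which includes the identity. In particular, each variable is read $O(1)$ times.

Write each constraint in 3CNF, with auxiliary variables at its owner's site. Replace each variable by one copy per occurrence, joined by a cycle of implications at the variable's site. Negate copies where needed, so that each occurs twice positively and once negatively. The gap changes by a constant factor, and each site has $O(1)$ variables and clauses.

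Order variables and clauses by site, and then by an index within the site. Colour an occurrence by four items: the map from its clause's site to its variable's site, the two indices, and its position in the clause. This satisfies Definition 2 with constant $k$. $\square$

## 4. Algorithms

Assume that $1/\varepsilon\ge32$ is a power of two, and put $K=64/\varepsilon^4$. Lemma 6 will fix a small constant $\delta=\varepsilon^{O(1)}$. A sensor is *short* if $d_i\le\delta$ and *long* otherwise.

A short sensor $i$ *reaches* target $t$ if $|t-s_i|\le1+d_i$. It *nearly reaches* $t$ if $|t-s_i|\le1+(1+\varepsilon)d_i$. A target is *deep* if more than $K$ short sensors nearly reach it, and *shallow* otherwise.

### 4.1. Covering the Deep Targets

**Lemma 3.** *For $0\le\sigma\le1/3$, the four unit disks centred at $c+(\pm2\sigma,0)$ and $c+(0,\pm2\sigma)$ cover $D(c,1+\sigma)$.*

**Proof.** A point at distance $\rho$ from $c$ has squared distance at most $\rho^2-2\sqrt2\sigma\rho+4\sigma^2$ from one of the four centres. This expression is convex in $\rho$. It is at most 1 at both $\rho=0$ and $\rho=1+\sigma$. $\square$

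**Lemma 4.** *Suppose there are $U$ deep targets, and a given $2\varepsilon$-feasible deployment covers $V$ shallow targets. Then a $2\varepsilon$-feasible deployment covering at least $(1-\varepsilon)(U+V)$ targets can be found in polynomial time.*

**Proof.** For a short sensor $i$, let $X_i$ be the set of points of $s_i+(\varepsilon d_i/3)\mathbb Z^2$ in $D(s_i,(1+2\varepsilon)d_i)$. Then $|X_i|\le64/\varepsilon^2$.

If $i$ nearly reaches $t$, some $p\in D(s_i,(1+\varepsilon)d_i)$ covers $t$. Apply Lemma 3 with $\sigma=\varepsilon d_i/3$ at the grid point nearest to $p$. It gives a point of $X_i$ that covers $t$.

Independently redirect each short sensor, with probability $\varepsilon$, to a uniform point of $X_i$. A covered target stays covered with probability at least $1-\varepsilon$. A deep target is missed with probability at most $(1-\varepsilon^3/64)^K\le\varepsilon$. The probability of missing a target is a product over sensors, so the method of conditional expectations makes the choices deterministic. $\square$

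### 4.2. Covering Shallow Targets with Short Sensors

A *box* is a half-open square $B$ of side $1/\varepsilon$. Let $H_B$ be the bipartite graph on the short sensors starting in $B$ and the shallow targets in $B$, with an edge $(i,t)$ when $i$ reaches $t$. Two edges $(i,t)$ and $(j,t')$ are *independent* if $i$ does not nearly reach $t'$ and $j$ does not nearly reach $t$.

The slack forces nearby independent edges to lie side by side.

**Lemma 5.** *Let $(i,t)$ and $(j,t')$ be independent edges, let $u$ be a unit vector, and let $\kappa\le\varepsilon/100$. Suppose all four vectors from $\{s_i,s_j\}$ to $\{t,t'\}$ are within distance $\kappa$ of $u$. Then $\Delta=s_j-s_i$ and $\Delta'=t'-t$ are nonzero, and*
$$|\langle u,\Delta\rangle|\le\tfrac{6\kappa}{\varepsilon}|\Delta|,\qquad|\langle u,\Delta'\rangle|\le\tfrac{6\kappa}{\varepsilon}|\Delta'|,\qquad\langle u^\perp,\Delta\rangle\langle u^\perp,\Delta'\rangle>0 .$$

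**Proof.** For $a,b\in[0,1]$, put $w=t-s_i-a\Delta+b\Delta'$ and $\phi(a,b)=|w|-1$. By convexity, $w$ is within $\kappa$ of $u$, so $w/|w|$ is within $2\kappa$ of $u$. The hypotheses give
$$\phi(0,0)\le d_i,\quad\phi(1,1)\le d_j,\quad\phi(0,1)>(1+\varepsilon)d_i,\quad\phi(1,0)>(1+\varepsilon)d_j .$$
Integrating $\partial_a\phi$ along $b=0$ and along $b=1$ yields
$$-\langle u,\Delta\rangle+2\kappa|\Delta|>(1+\varepsilon)d_j-d_i,\qquad\langle u,\Delta\rangle+2\kappa|\Delta|>(1+\varepsilon)d_i-d_j .$$
Adding them gives $\varepsilon(d_i+d_j)<4\kappa|\Delta|$. Hence $\Delta\ne0$ and
$$|\langle u,\Delta\rangle|\le2\kappa|\Delta|+d_i+d_j\le6\kappa|\Delta|/\varepsilon .$$
Similarly, $\phi(0,1)>\phi(0,0)$ and $\phi(1,0)>\phi(1,1)$ give $|\langle u,\Delta'\rangle|<2\kappa|\Delta'|$.

Finally, with $n=(w/|w|)^\perp$,
$$0<\phi(1,0)+\phi(0,1)-\phi(0,0)-\phi(1,1)=\int_0^1\!\!\int_0^1\frac{\langle n,\Delta\rangle\langle n,\Delta'\rangle}{|w|}\,da\,db .$$
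The vector $n$ is within $2\kappa$ of $u^\perp$, while $|\langle u^\perp,\Delta\rangle|\ge|\Delta|/2$ and $|\langle u^\perp,\Delta'\rangle|\ge|\Delta'|/2$. So the integrand has the sign of $\langle u^\perp,\Delta\rangle\langle u^\perp,\Delta'\rangle$ throughout. $\square$

**Lemma 6.** *There is $\delta=\varepsilon^{O(1)}$ with the following property. For any box $B$, one can compute in polynomial time a list of subsets of its shallow targets such that:*

1. *each shallow target of $B$ lies in at least a $1-\varepsilon$ fraction of the subsets;*
2. *each subset, together with all sensors of $H_B$, induces a subgraph of treewidth $\varepsilon^{-O(1)}$.*

**Proof.** Put $\lambda=\varepsilon/200$. Choose the largest $\Gamma\le\varepsilon\lambda/(16K)$ for which $\pi/\Gamma$ is an integer. Then choose the largest power of two $\delta$ for which $\gamma:=100\delta/\varepsilon\le\varepsilon\Gamma/(8K)$.

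*Step 1: making adjacent edges nearly parallel.* Divide $B$ into square *patches* of side $\delta$. Let $Z$ contain the sensors of every patch that has at most $K$ sensors of $H_B$.

If an edge $(i,t)$ is shorter than $1-2\delta$, every sensor in the patch of $i$ reaches $t$. Since $t$ is shallow, $i\in Z$. All edges of $H_B-Z$ therefore have length in $[1-2\delta,1+\delta]$. The *direction* of such an edge is the unit vector from the centre of its sensor's patch towards the centre of its target's patch. Every vector from the first patch to the second is within $5\delta$ of this direction.

A *corner* is a two-edge path in $H_B-Z$ whose directions, viewed as lines, make an angle greater than $\gamma$. Its *type* records the three patches and whether the middle vertex is a sensor.

Consider $m$ vertex-disjoint corners of one type. They contain at most $2m$ targets. So at most $2Km$ pairs of corners have a sensor of one nearly reaching a target of the other. If $m>4K+1$, some pair has no such relation.

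Apply Lemma 5 with $\kappa=5\delta$ to the first edges of this pair, and again to their second edges. The nonzero vector between the middle vertices is within angle $\arcsin(30\delta/\varepsilon)<\gamma/2$ of being perpendicular to both directions. This contradicts the definition of a corner.

A maximal family of disjoint corners therefore has size $\varepsilon^{-O(1)}$. Add its vertices to $Z$. Now $|Z|=\varepsilon^{-O(1)}$, and $H'=H_B-Z$ has no corner.

*Step 2: cutting into rows.* Give each nonisolated vertex of $H'$ the direction of one of its edges, as an angle modulo $\pi$. The angles of adjacent vertices differ by at most $2\gamma$.

Cut the circle of angles into randomly shifted arcs of length $\Gamma$. Discard each target that has a neighbour in $H'$ in another arc. A target is discarded with probability at most $2K\gamma/\Gamma\le\varepsilon/4$.

For each arc, fix a rational unit vector $u$ with direction in that arc. Every remaining edge of the arc is, as a vector, within $2\Gamma$ of $u$ or $-u$. Take a randomly shifted square grid of side $\lambda$ aligned with $u$. It is invariant under translation by $u$, because $1/\lambda$ is an integer.

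Discard each target of the arc that has an edge not joining some grid square $C$ to $C\pm u$. This has probability at most $4K\Gamma/\lambda\le\varepsilon/4$.

Drawing the shifts from sufficiently fine finite sets at most doubles these bounds. The possible outcomes give the required list, and property 1 holds.

Each remaining component of $H'$ lies in at most $2/\varepsilon$ squares $C+\ell u$ with $\ell\in\mathbb Z$. Call its vertices in one square a *row*. Edges join consecutive rows, so the rows alternate between sensors and targets. Order each row by $\langle u^\perp,\cdot\rangle$, breaking ties arbitrarily. By Lemma 5 with $\kappa=2\lambda$, independent edges between two rows have their ends in the same order.

*Step 3: sweeping a component.* Let $X$ and $Y$ be consecutive rows, with prefixes $X'$ and $Y'$. Let $\mu_1$ be the size of a maximum matching between $X'$ and $Y\setminus Y'$. Define $\mu_2$ in the same way for $X\setminus X'$ and $Y'$.

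We claim that $\min(\mu_1,\mu_2)\le2K$. Otherwise, take $2K+1$ edges from each matching. All $(2K+1)^2$ mixed pairs have their ends in opposite orders, so none is independent. But the $2(2K+1)$ targets involved are shallow, and account for at most $2K(2K+1)$ such pairs. This proves the claim.

Start with empty prefixes. Extend $X'$ by one vertex if $X'\ne X$ and $\mu_1\le2K$. Otherwise $\mu_2\le2K$, and we extend $Y'$. Extending $X'$ raises $\mu_1$ by at most one and does not raise $\mu_2$; the case of $Y'$ is symmetric. We obtain an order of $X\cup Y$ along which $\mu_1,\mu_2\le2K+1$.

The orders for successive pairs of rows agree on their shared row. They therefore merge into one order of the component. The edges leaving any prefix have maximum matching size $O(K/\varepsilon)$, and so have a vertex cover of that size.

Any vertex set can be halved by a prefix. Every vertex set thus has a balanced separator of size $O(K/\varepsilon)$, which implies treewidth $O(K/\varepsilon)$ [22, Chapter 7]. Restoring $Z$ adds at most $|Z|$ to the treewidth. $\square$

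For each subset in the list, and for any subset of it, we can find optimal feasible positions of the short sensors in $B$ in polynomial time. Label each sensor with a candidate position. Label each target either "uncovered" or with one of its neighbours, and require the named sensor to cover it. All constraints lie on edges of $H_B$. Dynamic programming on a tree decomposition [22] maximizes the number of covered targets.

### 4.3. Dispatching the Long Sensors

Let $\sigma$ be the largest power of two not exceeding $\varepsilon\delta/10$. We use nested grids whose level-$k$ cells have side $2^k\sigma$. Cells of level 0 are *tiles*. The boxes are the cells of level $h$, where $2^h\sigma=1/\varepsilon$.

For a long sensor $i$, let $k_i\ge0$ be the largest integer with $2^{k_i}\sigma\le\varepsilon d_i/10$. Its *home* is the cell of level $k_i+h$ containing $s_i$. The side of the home exceeds $2^h\varepsilon d_i/20\ge d_i/\varepsilon$. The top level is $k^*=h+\max_ik_i$, or $h$ if there is no long sensor.

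Sensor $i$ may be *dispatched* to any level-$k_i$ cell of its home that meets $D(s_i,d_i)$. It is then passed down to a tile of that cell and placed within $2\sigma$ of the tile's centre. Its movement is at most
$$d_i+\sqrt2\cdot2^{k_i}\sigma+2\sigma\le(1+\varepsilon)d_i.\tag{4}$$
Once dispatched, sensors in the same cell are interchangeable, so we only need to count them.

For a cell $Q$ of level $k+h$, a *supply* $b$ assigns an integer in $[0,M]$ to each of its $4^h$ subcells of level $k$. Define two tables.

- For a box $B$, place $\min(b_c,4)$ sensors within $2\sigma$ of the centre of each tile $c$, and place the short sensors of $B$ feasibly. Let $G(B,b)$ be the largest number of targets so covered in any one subset from Lemma 6.
- Let $F(Q,b)$ be the maximum of $G(Q,b+a)$ over all $a$ obtained by dispatching some sensors with home $Q$, provided $b+a$ is a supply.
- For $Q$ above the box level, split each entry $b_c$ among the four children of $c$. This gives a supply $b'$ for each child $Q'$ of $Q$. Let $G(Q,b)$ be the maximum of $\sum_{Q'}F(Q',b')$ over all splittings.

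To compute $G(B,b)$, enumerate candidate positions for the at most $4^{h+1}$ supplied sensors. Remove the targets they cover and apply Section 4.2. Whether a vector $a$ is obtainable is a bipartite matching problem. The other maxima range over $(M+1)^{O(4^h)}$ choices.

Cells without targets have value zero. At most $N$ cells per level remain, and the number of levels is polynomial in the input length. Both tables can thus be computed in polynomial time.

### 4.4. The Approximation Scheme

**Algorithm 1:** MTCLM_SCHEME.

**Input:** targets, initial positions, distance limits, $\varepsilon$.
**Output:** a $2\varepsilon$-feasible deployment.

1. Classify the sensors as short or long, and the targets as deep or shallow.
2. Put $q=1/\varepsilon+1$. For $j=0,\dots,q-1$:
   - shift the nested grids by $j\,2^{k^*}\sigma/q$ along both axes;
   - compute the tables $F$ and $G$;
   - record $\sum_QF(Q,0)$ over the top-level cells.
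3. Recover a deployment attaining the largest recorded value. Unused sensors stay in place.
4. Apply Lemma 4 and return the result.

**Theorem 2.** *For every $\varepsilon>0$ and every MTCLM instance of input length $n$, an $\varepsilon$-feasible deployment covering at least $(1-\varepsilon)\,OPT$ targets can be computed deterministically in time $n^{\mathrm{poly}(1/\varepsilon)}$.*

**Proof.** By (4) and Lemma 4, the output of Algorithm 1 is $2\varepsilon$-feasible. The running time follows because $4^h$ and the treewidth bound are polynomial in $1/\varepsilon$.

Fix an optimal feasible deployment. Let it cover $V^*$ shallow targets, and choose one covering sensor for each. Call such a target $t$ *good* for a shift if:

- $D(t,2)$ lies in one box; and
- its chosen sensor $i$ is short, or $D(s_i,d_i)$ lies in the home of $i$.

Since $q$ is odd, the shifts give $q$ equally spaced offsets at every level. For a uniform shift, the first condition fails with probability at most $2(4\varepsilon+1/q)\le10\varepsilon$. The second fails with probability at most $2(2\varepsilon+1/q)\le6\varepsilon$. Some shift therefore has at least $(1-16\varepsilon)V^*$ good targets.

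For this shift, keep the optimal positions of the short sensors. Dispatch every long sensor whose disk $D(s_i,d_i)$ lies in its home, and pass it to the tile containing its optimal position. If a tile receives at most four sensors, keep their optimal positions. If it receives more, use the four positions of Lemma 3 around its centre. They cover everything that can be covered from the tile.

A good target is now covered by a sensor counted in its own box. Indeed, $D(t,2)$ contains the optimal position of its chosen sensor, and also the initial position if that sensor is short. In each box, some subset from Lemma 6 retains a $1-\varepsilon$ fraction of the good targets. The recorded value is therefore at least $(1-17\varepsilon)V^*$.

The tables count each target in only one box and use each sensor at most once. The recovered deployment thus covers at least that many shallow targets. If there are $U$ deep targets, then $OPT\le U+V^*$. By Lemma 4, the output covers at least
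$$(1-\varepsilon)\big(U+(1-17\varepsilon)V^*\big)\ge(1-18\varepsilon)\,OPT$$
targets. Decreasing $\varepsilon$ by a constant factor completes the proof. $\square$

## 5. Discussion

Theorem 2 relaxes both coverage and movement, and both relaxations are necessary unless P = NP. The factor $1+\varepsilon$ on movement cannot be replaced by 1, by Theorem 1. The factor $1-\varepsilon$ on coverage cannot be replaced by 1, because MTCLM is NP-hard even when the limits are too large to matter [1]. Every loss in Section 4 is bounded target by target, so Theorem 2 also holds for nonnegative target weights.

These are worst-case results, and we report no simulations. The constant $\varepsilon_0$ is very small, and the exponent in Theorem 2 is too large for direct use. Three questions remain open. The first is the best ratio under exact limits, which lies between $1-1/e$ and $1-\varepsilon_0$ unless P = NP. The second is whether identical sensors admit a PTAS without slack when their limit is at most a constant times the sensing radius; our hard instances use a polynomially larger limit. The third is whether Theorem 2 extends to a budget on total movement.

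## References

1. Liang, D.; Shen, H.; Chen, L. Maximum target coverage problem in mobile wireless sensor networks. *Sensors* **2021**, *21*, 184.
2. Liao, Z.; Wang, J.; Zhang, S.; Cao, J.; Min, G. Minimizing movement for target coverage and network connectivity in mobile sensor networks. *IEEE Trans. Parallel Distrib. Syst.* **2015**, *26*, 1971–1983.
3. Chen, Z.; Gao, X.; Wu, F.; Chen, G. A PTAS to minimize mobile sensor movement for target coverage problem. In Proceedings of IEEE INFOCOM, 2016.
4. Wongwattanakij, N.; Phetmak, N.; Jaikaeo, C.; Fakcharoenphol, J. An improved PTAS for covering targets with mobile sensors. *arXiv* **2023**, arXiv:2305.03946.
5. Jin, J.; Ran, Y.; Zhang, Z. Approximation algorithms for maximum weighted target cover problem with distance limitations. *J. Comb. Optim.* **2024**.
6. Feige, U. A threshold of ln n for approximating set cover. *J. ACM* **1998**, *45*, 634–652.
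7. Jin, K.; Li, J.; Wang, H.; Zhang, B.; Zhang, N. Linear time approximation schemes for geometric maximum coverage. *arXiv* **2017**, arXiv:1702.01836.
8. Chaplick, S.; De, M.; Ravsky, A.; Spoerhase, J. Approximation schemes for geometric coverage problems. In Proceedings of ESA, 2018; arXiv:1607.06665.
9. Bhore, S.; Chan, T.M.; Manurangsi, P. Approximation algorithms for geometric maximum coverage. *arXiv* **2026**, arXiv:2607.29160.
10. Dinur, I. The PCP theorem by gap amplification. *J. ACM* **2007**, *54*, 12.
11. Bourgain, J.; Yehudayoff, A. Expansion in SL₂(ℝ) and monotone expanders. *Geom. Funct. Anal.* **2013**, *23*, 1–41.
12. Dvir, Z.; Wigderson, A. Monotone expanders: Constructions and applications. *Theory Comput.* **2010**, *6*, 291–308.
13. Dujmović, V.; Sidiropoulos, A.; Wood, D.R. Layouts of expander graphs. *arXiv* **2015**, arXiv:1501.05020.
14. Dinur, I.; Meir, O. Derandomized parallel repetition via structured PCPs. *Comput. Complex.* **2011**, *20*, 207–327.
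15. Papadimitriou, C.H.; Yannakakis, M. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* **1991**, *43*, 425–440.
16. Bellare, M.; Goldreich, O.; Sudan, M. Free bits, PCPs, and nonapproximability: Towards tight results. *SIAM J. Comput.* **1998**, *27*, 804–915.
17. Hochbaum, D.S.; Maass, W. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* **1985**, *32*, 130–136.
18. Arora, S. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* **1998**, *45*, 753–782.
19. Chan, T.M. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* **1998**, *20*, 359–373.
20. Bilu, Y.; Linial, N. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* **2006**, *26*, 495–519.
21. Wigderson, A.; Xiao, D. Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications. *Theory Comput.* **2008**, *4*, 53–76.
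22. Cygan, M.; Fomin, F.V.; Kowalik, Ł.; Lokshtanov, D.; Marx, D.; Pilipczuk, M.; Pilipczuk, M.; Saurabh, S. *Parameterized Algorithms*; Springer, 2015.
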